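# The Threshold for Colourful Neighbourhoods and the Domatic Number of Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colouring with $Q$ colours is complete if every node finds all the colours among itself and its neighbours. We locate the transition from incomplete to complete colouring on sparse random graphs whose connectivities take one value or two consecutive values. For every sufficiently large fixed $Q$, it lies within $Q^{-0.9}$ of an explicit mean connectivity. On random regular graphs, again for large $Q$, the entropy of the tree approximation is exact whenever it exceeds $Q^{-(\ln Q)/4}$. Hence, with high probability, the domatic number of the random $d$-regular graph takes one of two explicit values for every large fixed $d$, and one explicit value for all $d$ outside a set of density zero. For $Q=4$ we prove that mean connectivities between 3 and 3.82 belong to the incomplete phase.

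## 1. Introduction

Statistical physics has supplied detailed predictions for constraint satisfaction on sparse random graphs, and some of them have become theorems. Graph colouring is a leading example. Its threshold was estimated by the cavity method [1]. Second moment calculations then confined the chromatic number to two explicit values [2, 3], and determined it on random regular graphs for almost all connectivities [4].

In the colour diversity problem, each node must find all $Q$ colours within one link. The colours may represent segments of a file stored across a network. Each colour class is then a dominating set, and the largest feasible $Q$ is the *domatic number* of the graph [5].

Bounkong, van Mourik and Saad [6] observed a transition to complete colouring in numerical experiments. Wong and Saad [7] developed the tree approximation, whose messages depend on two colours. For $Q=4$ they found that the paramagnetic entropy vanishes at mean connectivity 3.82, and they conjectured that the true transition lies beyond this value. Pelizzola, Pretti and van Mourik [8] wrote the paramagnetic equations for general $Q$ and refined the zero of the entropy to 3.825. These studies leave open where the transition is, and whether the tree approximation is ever correct near it.

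Rigorous knowledge is much coarser than for ordinary colouring. Dankelmann and Calkin [9] proved that a random $d$-regular graph has domatic number at most $d$, with equality for $d=3$. For large $d$, the lower bound of Feige, Halldórsson, Kortsarz and Srinivasan [10] and the size of the smallest dominating set [11] give $(1+o(1))d/\ln d$. Sharp estimates exist for the related panchromatic colourings of random hypergraphs [12]. There the constraints are placed independently, and the number of colours stays fixed as the constraints grow.

Here we show that, for all sufficiently large $Q$, the transition in the ensemble of [7] lies within $Q^{-0.9}$ of

$$c_Q=\Big(Q-\tfrac12\Big)\lambda_0+\tfrac12(\lambda_0+1)\ln Q-1,\qquad \lambda_0=\ln\frac{Q}{\ln Q}. \tag{1}$$

This determines the domatic number of the random $d$-regular graph for almost all $d$. For large $Q$ and regular graphs, we also prove that the paramagnetic entropy is exact until it becomes smaller than any power of $1/Q$. For $Q=4$ we prove the conjectured bound 3.82.

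We use a second moment with prescribed neighbourhood statistics. Its formulation as an entropy inequality for couplings appears in Backhausz, Bordenave and Szegedy [13]. The separation of nearly frozen colours in the overlap matrix is familiar from ordinary colouring [2, 4]. The last step is the small subgraph conditioning of Robinson and Wormald [14], in Janson's form [15]. The main work is to prove the entropy inequality when every constraint involves a whole neighbourhood.

Section 2 defines the model and states the results. Section 3 analyses the paramagnetic state. Sections 4 and 5 treat the incomplete and complete phases, and section 6 concludes. The appendix deals with short cycles.

## 2. The Model

### 2.1 The ensemble and the results

Fix a real $c\ge3$ and put $d=\lfloor c\rfloor$, $p_{d+1}=c-d$ and $p_d=1-p_{d+1}$. The index $k$ ranges over the connectivities with $p_k>0$. Prescribe connectivity $k$ to $p_kN+O(1)$ of the $N$ nodes, with even total, and choose a simple graph with these connectivities uniformly. This is the *linear connectivity* ensemble of [7]. For integer $c$ it is the random regular graph.

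The parameters $Q$ and $c$ stay fixed as $N\to\infty$, and "whp" means with probability tending to one. A node is *complete* if all colours appear on it and its neighbours. Let $Z$ count the colourings in which all nodes are complete. We say that $(Q,c)$ is in the *incomplete phase* if, whp, every colouring leaves at least a fixed positive fraction of the nodes incomplete. Below, $Q_0$ is an absolute constant.

**Theorem 1.** *Let $Q\ge Q_0$. If $c\le c_Q-Q^{-0.9}$, then $(Q,c)$ is in the incomplete phase. If $c\ge c_Q+Q^{-0.9}$, then $Z>0$ whp.*

A word over $[Q]$ *completes* the colour $a$ if it contains every other colour. Let $n_a$ be the number of occurrences of $a$ in it. Summing $z^{n_a}$ over the completing words of length $k$ gives

$$A_k(z)=\sum_{j=0}^{Q-1}(-1)^j\binom{Q-1}{j}(Q-1-j+z)^k .$$

The paramagnetic entropy of the $d$-regular graph is

$$S(Q,d)=\max_{z\ge0}\Big\{\ln\big[QA_d(z)\big]-\frac d2\ln\big[Q(Q-1+z^2)\big]\Big\}. \tag{2}$$

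For example, $S(4,4)=\ln[(15+12\sqrt2)/28]$, as found in [7]. Put $\varepsilon_Q=Q^{-(\ln Q)/4}$.

**Theorem 2.** *Let $c=d\ge Q\ge3$ be an integer.*

*(a) We have $\limsup N^{-1}\ln\mathbb EZ\le S(Q,d)$. If $S(Q,d)<0$, then $(Q,d)$ is in the incomplete phase.*

*(b) If $Q\ge Q_0$ and $S(Q,d)>\varepsilon_Q$, then $N^{-1}\ln Z\to S(Q,d)$ in probability.*

**Corollary 3.** *Let $d$ be sufficiently large, and let $Q$ be the largest integer with $c_Q-Q^{-0.9}<d$. Whp the domatic number of the random $d$-regular graph is $Q-1$ or $Q$. It is $Q$ if $d\ge c_Q+Q^{-0.9}$, which holds for all $d$ outside a set of density zero. It is also $Q$ if $S(Q,d)>\varepsilon_Q$, and it is $Q-1$ if $S(Q,d)<0$.*

**Theorem 4.** *For $Q=4$, every $c\in[3,3.82]$ is in the incomplete phase.*

### 2.2 The statistical physics

We work in the configuration model, where half-edges are paired uniformly. The result is simple with probability bounded away from zero, and is then uniform. Statements that hold whp, and exponential upper bounds on expectations, therefore transfer to our ensemble.

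Write $H$, $D$ and $I$ for entropy, relative entropy and mutual information. A *star* $(X_0;X_1,\dots,X_k)$ records the colours of a node and its neighbours. A *star law* $\nu$ consists of a law $\nu^k$ on stars for each $k$. Its *edge law* $\eta$ is the law of $(X_0,X_s)$, where $k$ has the excess probability $\hat p_k=kp_k/c$ and $s$ is uniform in $[k]$. We always require $\eta$ to be symmetric. Set

$$\Phi(\nu)=\sum_kp_kH(\nu^k)-\frac c2H(\eta).$$

By Stirling's formula, the expected number of colourings with empirical star law $\nu$ is $\exp[N\Phi(\nu)+O(\ln N)]$. The first term counts assignments of stars to nodes. The second comes from the probability that the pairing agrees with them.

Let $\Phi_{\max}$ be the maximum of $\Phi$ over laws supported on complete stars, or $-\infty$ if there are none. There are polynomially many empirical laws, so $\limsup N^{-1}\ln\mathbb EZ\le\Phi_{\max}$. By compactness and continuity, $\Phi_{\max}<0$ implies the incomplete phase.

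Let $\pi^k$ be the law of $X_0$ under $\nu^k$, and $\nu_x^k$ the law of the leaves given $X_0=x$. Put $q_x=\eta(\cdot\,|\,x)$. Over any alphabet, the chain rule gives

$$\Phi(\nu)=\sum_kp_kH(\pi^k)-\frac c2I(\eta)-\sum_{k,x}p_k\pi^k(x)\,D(\nu_x^k\,\|\,q_x^{\otimes k}). \tag{3}$$

We repeatedly use the Gibbs variational inequality

$$D(P\|P')\ge\mathbb E_P\ln F-\ln\mathbb E_{P'}F\qquad(F\ge0). \tag{4}$$

For a law $q$ on letters, $\mathbb E_q$ denotes expectation over a word of independent letters with law $q$.

## 3. The Paramagnetic State

### 3.1 Colour-symmetric laws

Fix $k\ge Q$ and $z>0$. Choose the centre colour $a$ uniformly, and give each completing word the probability $z^{n_a}/A_k(z)$.

Fix $b\ne a$. Let $\alpha_kA_{k-1}(z)$ be the total weight of the words of length $k-1$ that omit $b$ and contain every colour other than $a$ and $b$. The law $\mu_a$ of one leaf then satisfies

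$$\mu_a(a)/\mu_a(b)=z/(1+\alpha_k).$$

Hence the density of the leaves with respect to $\mu_a^{\otimes k}$ has the form

$$f_a=C_k(1+\alpha_k)^{n_a}\,\mathbf 1\{\text{the word completes }a\}. \tag{5}$$

Brändén and Huh [16, Theorems 2.30 and 3.10] proved that $\sum_{n\in J}v^n/n!$ is log-concave on the positive orthant whenever $J\subset\mathbb N^Q$ is M-convex. This applies to $J=\{n:|n|=k,\ n_b\ge1\text{ for }b\in R\}$, which is a translate of a discrete simplex. Thus $q\mapsto\mathbb E_qf_a$ is log-concave, and it remains so if some colours are no longer required to appear. At $q=\mu_a$ this function equals 1 and all its partial derivatives equal $k$. Therefore

$$\mathbb E_qf_a\le1\quad\text{for every probability vector }q. \tag{6}$$

We use two choices of $z$.

**The paramagnetic law**, for $c=d$, uses a maximiser of (2). The maximum is attained at some $z\in(0,\infty)$, because $A_d'(0)>0$ and $\deg A_d<d$. Stationarity says that $\mu_a(a)/\mu_a(b)=z^2$, that is, $z=1/(1+\alpha_d)$. Substitution shows that $\Phi$ equals $S(Q,d)$.

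**The neutral law** uses, for each $k$, a solution of $z=1+\alpha_k(z)$, so that $\mu_a$ is uniform. We show below that it exists in the range we need.

Denote either star law by $\nu_*$, and put $\Phi_*=\Phi(\nu_*)$. In both cases the law $\mu(a,b)=\mu_a(b)/Q$ of an edge does not depend on $k$. It has the form

$$\mu_a(b)=(1+\theta)/Q-\theta\,\mathbf 1\{a=b\},\qquad\theta\ge0 .$$

With $T_k=\mathbb E_{\nu_*^k}\ln f_{X_0}$, equation (3) reads

$$\Phi_*=\ln Q-\frac c2I(\mu)-\sum_kp_kT_k. \tag{7}$$

### 3.2 Occupancy estimates

Put
$$L=\ln Q,\qquad\lambda=d/Q,\qquad\omega=e^{-\lambda},\qquad m=Q\omega .$$

*For the rest of section 3, in section 5 and in the appendix, $Q$ is large and $\lambda\ge\lambda_0-1$.* Thus $\omega\le eL/Q$. Estimates in $Q$ are uniform in $d$, and $\tilde O$ hides a fixed power of $L$. By monotonicity in $\lambda$, for fixed $b,\beta>0$,

$$\lambda^b\omega^\beta=\tilde O(Q^{-\beta}),\qquad \exp\big[-\lambda\big(1+\tilde O(Q^{-\beta})\big)\big]=\omega+\tilde O(Q^{-1-\beta}).$$

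Throw $k=d+O(1)$ independent balls with law $q$ into the grid $[Q]^2$. A *line* is a row or a column. For a set $\mathcal R$ of lines, conditioning on $\mathcal R$ means conditioning on all of them being occupied. For $\mathcal A\subseteq\mathcal R$, put

$$\operatorname{odds}(\mathcal A)=\frac{\mathbb P(\text{the empty lines of }\mathcal R\text{ are exactly those of }\mathcal A)}{\mathbb P(\text{no line of }\mathcal R\text{ is empty})}.$$

**Lemma 5.** *Let the lines of $\mathcal R$ have positive mass, and let $U$ be a set of cells.*

*(a) We have $\mathbb P(U\text{ empty}\mid\mathcal R)\le e^{-(k-2Q)q(U)}$.*

*(b) Suppose each line of $\mathcal R$ has mass at least $1/(5Q)$. If $|\mathcal A|\le4$ and the union of $\mathcal A$ has mass at least $\sigma/Q$, where $0\le\sigma\le4$, then $\operatorname{odds}(\mathcal A)=O(\omega^\sigma)$.*

*(c) Suppose $q(U)\le2/Q$, and each line of $\mathcal R$ has mass at least $\sigma/Q$ outside $U$, where $1/5\le\sigma\le1$. Then*
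$$-\ln\mathbb P(U\text{ empty}\mid\mathcal R)=kq(U)\big[1+O(Q^{-1}+\omega^\sigma)\big].$$

*Proof.* (a) Let $w_s$ be the conditional probability of exactly $s$ balls in $U$. At most $2Q$ balls are sole occupants of a line, and any other ball can be moved without emptying a line. Counting moves into $U$ with their weights gives
$$(s+1)(1-q(U))\,w_{s+1}\ge(k-2Q-s)\,q(U)\,w_s .$$
Iterating and summing over $s$ yields $w_0\le(1-q(U))^{k-2Q}$.

(b) Condition on $\mathcal R\setminus\mathcal A$ and apply (a). The union of $\mathcal A$ is empty with probability $O(\omega^\sigma)$. All its lines are occupied with probability $1-O(\omega^{1/5})$.

(c) Let $q^t$ be $q$ with its mass on $U$ multiplied by $t$. Let $W(t)$ be the $q^t$-weight of the configurations occupying $\mathcal R$. The required probability is $W(0)/W(1)$. Singling out one ball in $W'/W$ gives

$$-\ln\mathbb P(U\text{ empty}\mid\mathcal R)=k\int_0^1\frac{\sum_{y\in U}q(y)(1+o_y)}{\sum_yq^t(y)(1+o_y)}\,dt . \tag{8}$$

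Here $o_y$ is the sum of $\operatorname{odds}(\mathcal A)$ over the nonempty sets of lines of $\mathcal R$ through $y$, computed for $k-1$ balls with law proportional to $q^t$. By (b), $o_y=O(\omega^\sigma)$. ∎

Using rows only, the lemma applies to single colourings. Suppose the colours concerned all have probability $(1+\tilde O(1/Q))/Q$. Then (c) gives

$$\mathbb P(\text{a given colour is absent}\mid\text{specified other colours appear})=\omega+\tilde O(Q^{-2}). \tag{9}$$

By (b), $\alpha_k(z)=O(\omega)$ uniformly for $z\le1+\sqrt\omega$. The neutral law therefore exists by the intermediate value theorem. For both laws,

$$z=1+O(\omega),\qquad\theta=O(\omega/Q),\qquad\alpha_k=O(\omega),\qquad\alpha_k=\omega+\tilde O(Q^{-2}). \tag{10}$$

### 3.3 The entropy for many colours

Define
$$\Lambda(x)=Q(1-1/Q)^{x+1}\Big[1+\tfrac12(1+x/Q)e^{-x/Q}\Big].$$

**Lemma 6.** *For both laws, $T_k=\Lambda(k)+\tilde O(Q^{-2})$, and*
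$$\Phi_*=L-\Lambda(c)+\tilde O(Q^{-2})=L-m+\tilde O(1/Q).$$
*If $c\ge c_Q+Q^{-0.9}$, then $\Phi_*\ge Q^{-1.9}$. If $c\le c_Q-Q^{-0.9}$, then $\Phi_*\le-Q^{-1.9}$.*

*Proof.* Let $P$ be the probability that $k+1$ uniform letters contain all colours. By symmetry, it is also the probability that $k$ uniform letters complete $a$. Let $\nu_z$ be the law of the leaves with parameter $z$. Computing its relative entropy from the uniform measure in two ways gives
$$T_k+kI(\mu)=-\ln P+D(\nu_z\|\nu_1).$$
Here $kI(\mu)\le kQ\theta^2=O(\lambda\omega^2)$. Moreover,
$$D(\nu_z\|\nu_1)+D(\nu_1\|\nu_z)=(\mathbb E_{\nu_z}n_a-\mathbb E_{\nu_1}n_a)\ln z=O(\lambda\omega^2).$$
Thus $T_k=-\ln P+\tilde O(Q^{-2})$.

Write $P=\prod_{s=0}^{Q-1}(1-u_s)$, where $u_s$ is the probability that colour $s+1$ is absent given that the first $s$ colours appear. If $\lambda>3L$, Lemma 5(a) shows that $-\ln P=O(Q^{-2})$, and also $\Lambda(k)=O(Q^{-2})$. Otherwise (8) and (9) give

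$$-\ln u_s=\int_0^1\frac{(k+1)\,dt}{Q-1+t+s\,[\omega+\tilde O(Q^{-2})]}=-(k+1)\ln\Big(1-\frac1Q\Big)-\frac{\lambda s\omega}Q+\tilde O(Q^{-2}).$$

Summing $u_s+u_s^2/2$ over $s$ gives $-\ln P=\Lambda(k)+\tilde O(Q^{-2})$. Since $\Lambda''=\tilde O(Q^{-2})$ in our range, (7) yields the formula for $\Phi_*$.

At $x=c_Q$ we have
$$Q(1-1/Q)^{x+1}=L\Big[1-\frac{(\lambda_0+1)L}{2Q}\Big]+\tilde O(Q^{-2}),$$
while the bracket in $\Lambda$ equals $1+(\lambda_0+1)L/(2Q)+\tilde O(Q^{-2})$. Hence $\Lambda(c_Q)=L+\tilde O(Q^{-2})$. The last two claims follow from $(\ln\Lambda)'\le-1/Q$. ∎

## 4. The Incomplete Phase

### 4.1 A bound on the annealed entropy

The following bound holds for every $Q$ and $c$.

**Proposition 7.** *Let $0<\zeta\le1$ and $G_k>0$. Put $W_{k,a}(q)=\mathbb E_q[\zeta^{-n_a}\mathbf 1\{\text{the word completes }a\}]$ for words of length $k$. Then*
$$\Phi_{\max}\le\ln Q-\sum_kp_k\ln G_k+\frac c2\ln\frac{Q-1+\zeta^2}{Q}+\ln\max_q\sum_kp_kG_kW_{k,1}(q). \tag{11}$$

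*Proof.* Take a law supported on complete stars. Let $\beta$ be the probability of a monochromatic edge, and $\pi$ the marginal of $\eta$. By (3) and (4),
$$\Phi\le\sum_kp_k\Big[H(\pi^k)+\sum_a\pi^k(a)\ln W_{k,a}(q_a)\Big]+c\beta\ln\zeta-\frac c2I(\eta).$$
A second use of (4) gives
$$I(\eta)\ge2\beta\ln\zeta-\ln\Big[1-(1-\zeta^2)\sum_a\pi(a)^2\Big]\ge2\beta\ln\zeta-\ln\frac{Q-1+\zeta^2}Q .$$
The bracket in the bound on $\Phi$ is at most
$$\ln\sum_aW_{k,a}(q_a)=\ln\frac Q{G_k}+\ln\Big[\frac1Q\sum_aG_kW_{k,a}(q_a)\Big].$$
Jensen's inequality in $k$ and the symmetry between colours finish the proof. ∎

### 4.2 The example of $Q=4$

Write $c=3+p$ and $u=q(1)$. Take $\zeta=4/11$, $G_3=9/2$ and $G_4=15/8$. Direct counting gives
$$W_{3,1}=6\,q(2)q(3)q(4),\qquad W_{4,1}=12\,q(2)q(3)q(4)\,(1+9u/2),$$
and $q(2)q(3)q(4)\le(1-u)^3/27$. Hence $\Phi_{\max}$ is at most

$$\ln4-(1-p)\ln\frac92-p\ln\frac{15}8+\frac{3+p}2\ln\frac{379}{484}+\max_{0\le u<1}\ln\Big[(1-u)^3\Big(1-\frac p6+\frac{15pu}4\Big)\Big].$$

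For fixed $u$, the derivative in $p$ is at least $\ln(12/5)+\frac12\ln(379/484)-\frac15>0$. It therefore suffices to take $p=0.82$.

The first four terms then sum to less than $0.1331$. The inequality of arithmetic and geometric means gives $(1-u)^3(A+Bu)\le(3/B)^3[(A+B)/4]^4$. With $A=259/300$ and $B=3.075$, the last term is less than $-0.1362$. Thus $\Phi_{\max}<-0.003$, which proves Theorem 4.

### 4.3 General values of $Q$

For $c=d\ge Q$, use the paramagnetic law in (11), with $\zeta=z$ and $G_d=C_d=(Q-1+z^2)^d/A_d(z)$. By (6) the last term is zero, and the other terms sum to $S(Q,d)$. Thus $\Phi_{\max}=S(Q,d)$, which proves Theorem 2(a).

Now let $Q$ be large and $c\le c_Q-Q^{-0.9}$. If $\lambda\ge\lambda_0-1$, use the neutral law, with $G_k=C_k$ and $\zeta^{-1}=1+\min_k\alpha_k$. By (6) the last term of (11) is nonpositive. By (5) and (10),
$$\ln C_k=T_k-\lambda\omega+\tilde O(Q^{-2}),\qquad\frac c2\ln\frac{Q-1+\zeta^2}Q=-\lambda\omega+\tilde O(Q^{-2}).$$
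Hence $\Phi_{\max}\le\Phi_*+\tilde O(Q^{-2})<0$ by Lemma 6.

If $\lambda<\lambda_0-1$, all connectivities are at most $k_0=\lceil Q(\lambda_0-1)\rceil$. The neutral law at connectivity $k_0$ has $\ln C_{k_0}=(e+o(1))L$. By (6), a word of at most $k_0$ independent, identically distributed letters completes $a$ with probability at most $1/C_{k_0}$. Taking $\zeta=1$ and $G_k=C_{k_0}$ gives $\Phi_{\max}\le L-\ln C_{k_0}<0$. This proves the first half of Theorem 1.

## 5. The Complete Phase

### 5.1 Two replicas

A *coupling* is a star law $\gamma$ over the alphabet $[Q]^2$ such that both marginals of each $\gamma^k$ equal $\nu_*^k$. The independent coupling has $\Phi=2\Phi_*$. We show that it is the only maximiser.

**Proposition 8.** *Let $\nu_*$ be either law of section 3, and suppose that $\Phi_*>\varepsilon_Q$. There is $\kappa=\kappa(Q,c)>0$ such that every coupling satisfies*
$$2\Phi_*-\Phi(\gamma)\ge\kappa\sum_kp_kD(\gamma^k\,\|\,\nu_*^k\otimes\nu_*^k).$$

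Let $\eta$ be the edge law of $\gamma$. Since the marginals are fixed,
$$2\Phi_*-\Phi(\gamma)=\sum_kp_kD(\gamma^k\,\|\,\nu_*^k\otimes\nu_*^k)-\frac c2D(\eta\,\|\,\mu\otimes\mu).$$
It is therefore enough to find $\kappa'=\kappa'(Q,c)>0$ such that

$$2\Phi_*-\Phi(\gamma)\ge\kappa'D(\eta\,\|\,\mu\otimes\mu). \tag{12}$$

Let $\rho^k$ be the law of the centre under $\gamma^k$, and put $\rho=\sum_k\hat p_k\rho^k$. Then $\eta(x,y)=\rho(x)q_x(y)$, and the *overlap matrix* $K=Q\rho$ is doubly stochastic. For each column $j$, choose a row $i(j)$ containing its largest entry, and set
$$\epsilon_j=1-K_{i(j)j},\qquad\psi_j=1-e^{-L\epsilon_j/3}.$$
Call the column *heavy* if $\epsilon_j\le0.99$. Call it *tight* if $\epsilon_j\le1/4$, and *loose* otherwise. Distinct tight columns have distinct rows $i(j)$.

Put $\xi=Q^2\rho-1$ and $\chi^2=Q^{-2}\sum_y\xi(y)^2$. Since $(t\ln t)''\ge1/Q$ on $(0,Q]$,

$$\chi^2\le2Q\,I(\rho). \tag{13}$$

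For $x=(a,a')$, define two reference measures on the grid:
$$\rho_a(i,j)=Q\mu_a(i)\rho(i,j),\qquad\rho_{aa'}(i,j)=Q^2\mu_a(i)\mu_{a'}(j)\rho(i,j).$$
Both equal $\rho$ up to factors $1+O(\omega)$, and the first has total mass 1. With $r=\mu_a\otimes\mu_{a'}$, we have $\rho_{aa'}-r=r\xi$. The line sums of $\xi$ vanish, so

$$(r\xi)(\text{row }i)=-\theta\mu_a(i)\,\xi(i,a'),\qquad(r\xi)(\text{grid})=\theta^2\xi(a,a'), \tag{14}$$

with a similar formula for columns. Finally, write $h(q,q')=\sum_y(\sqrt{q(y)}-\sqrt{q'(y)})^2$.

### 5.2 A single neighbourhood

Let $X$ and $Y$ be the words of row and column indices of $k$ balls.

**Lemma 9.** *For all $a,a'$ and every probability law $q$ on the grid,*

$$\ln\mathbb E_q\big[f_a(X)\mathbf 1\{Y\text{ completes }a'\}\big]\le-\frac{m-Q^{-1/6}}Q\sum_{j\ne a'}\psi_j+Q^{1/2}h(q,\rho_a), \tag{15}$$

$$\ln\mathbb E_q\big[f_a(X)f_{a'}(Y)\big]\le\frac1Q\sum_{j\text{ heavy}}\big[m(1-\psi_j)+2Q^{-1/6}\big]+Q^{-1/2}I(\rho)+Q^{1/2}h(q,\rho_{aa'}). \tag{16}$$

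*Proof.* We drop the occupancy requirement on exceptional lines, expand the remaining expectation about $r$, and then restore columns one at a time.

Let $\tilde\rho$ be the reference measure of the inequality under consideration. Put $h=h(q,\tilde\rho)$, and let $h_\ell$ be the part of this sum on the line $\ell$. Set $\tau=Q^{-1/5}$. Call $\ell$ *good* if $h_\ell\le\tau^2/Q$, and *bad* otherwise. For $U\subseteq\ell$, the triangle inequality gives

$$\big|\sqrt{q(U)}-\sqrt{\tilde\rho(U)}\big|\le\sqrt{h_\ell}. \tag{17}$$

Consequently,

$$q(U)=\rho(U)+O(\tau/Q)\ \text{ if }\ell\text{ is good},\qquad\sum_{\ell\text{ bad}}\big[q(\ell)+1/Q\big]=O(\tau^{-2}h). \tag{18}$$

*Step 1: dropping requirements.* Obtain $f$ from $f_a$ by no longer requiring the bad rows. For (16), obtain $g$ from $f_{a'}$ by no longer requiring the bad or heavy columns, and let $s$ be the number of good heavy columns other than $a'$. For (15), put $g=1$ and $s=0$. Let $\mathcal R$ be the set of lines still required, and set
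$$\Delta=q-r,\qquad F(t)=\mathbb E_{r+t\Delta}[f(X)g(Y)].$$

At $t=0$ the two words are independent. By (9), each requirement removed from $f_a$ or $f_{a'}$ adds $\omega+\tilde O(Q^{-2})$ to $\ln F(0)$.

Singling out one ball gives $F'(0)/F(0)=k\sum_{i,j}\Delta(i,j)w_iw'_j$. By Lemma 5(b), $w_i=1+O(\omega)$. The value $w_i$ is the same on all required rows, and $w\equiv1$ if no row was dropped. The same holds for $w'$, with $w'\equiv1$ when $g=1$.

Replace $w$ and then $w'$ by their common values on the required lines (or by 1 if there are none). This makes the sum vanish. Recall that $k\omega=\tilde O(1)$. The first replacement is needed only if there is a bad row, and by (18) it costs $\tilde O(\tau^{-2}h)$. The second is needed only if a column was dropped. It costs $\tilde O(1)$ times the sum of $|\Delta(\ell)|$ over the columns not required, and each good column contributes $O(\tau/Q)$ to that sum. Altogether,

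$$\ln F(0)+\frac{F'(0)}{F(0)}\le\frac sQ\big(m+Q^{-1/6}\big)+\tilde O(\tau^{-2}h). \tag{19}$$

For (15), $F$ is log-concave by section 3.1, so (19) already bounds $\ln F(1)$.

*Step 2: the second derivative, for (16).* Put $\phi(i,j)=(1+\alpha_k)^{\mathbf 1\{i=a\}+\mathbf 1\{j=a'\}}$ and $\delta=\phi\Delta$. Then $F(t)/C_k^2$ is the weight of the configurations occupying $\mathcal R$, with cell weights $\phi\cdot(r+t\Delta)$. These cell weights sum to at least 1. Singling out two balls therefore gives
$$\frac{|F''(t)|}{F(t)}\le k^2\sum_{\mathcal A\subseteq\mathcal R}\operatorname{odds}(\mathcal A)\,|\Gamma(\mathcal A)|.$$
The odds refer to $k-2$ balls with the normalised weights, and
$$\Gamma(\mathcal A)=\sum_{y,y'}\delta(y)\delta(y')\prod_{\ell\in\mathcal A}\big[\mathbf 1_\ell(y)+\mathbf 1_\ell(y')-\mathbf 1_\ell(y)\mathbf 1_\ell(y')\big].$$

This vanishes unless $\mathcal A$ has at most two rows and two columns. It then expands into at most 81 terms $\pm\delta(U)\delta(U')$. In a nonzero term, each of $U,U'$ is the grid, a line of $\mathcal A$, or a cell where two such lines cross. We bound each term by $\delta(U)^2+\delta(U')^2$.

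Lines of $\mathcal R$ have mass $(1+O(\tau))/Q$. No column of $\mathcal R$ is heavy, so crossing cells have mass at most $(0.01+O(\tau))/Q$. Lemma 5(b) gives $\operatorname{odds}(\mathcal A)=O(\omega^{0.98|\mathcal A|})$. The odds of the relevant sets containing $n\le2$ prescribed lines thus sum to $\omega^{0.98n}\tilde O(Q^{0.08})$. Since $k^2\omega^{0.98}=\tilde O(Q^{1.02})$ and $k^2\omega^{1.96}=\tilde O(Q^{0.04})$, we obtain

$$\frac{|F''(t)|}{F(t)}\le Q^{1/5}\Big[k^2\delta(\text{grid})^2+Q\sum_{\ell\in\mathcal R}\delta(\ell)^2+\sum_y\delta(y)^2\Big]. \tag{20}$$

Write $\Delta=(q-\tilde\rho)+r\xi$ and $\Xi=h+\chi^2/Q^2$. By (17), $(q-\tilde\rho)(\ell)^2$ is $O(h_\ell)$ for every line and $O(h_\ell/Q)$ for a good line. Together with (14), this gives

$$\sum_y\Delta(y)^2=O(\Xi),\qquad\max_\ell\Delta(\ell)^2=O(\Xi),\qquad Q\sum_{\ell\text{ good}}\Delta(\ell)^2=O(\Xi). \tag{21}$$

For $\ell\in\mathcal R$ we have $\delta(\ell)=\Delta(\ell)+\alpha_k\Delta(y)$, where $y$ is the cell at which $\ell$ meets row $a$ or column $a'$. Also,
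$$\delta(\text{grid})=\alpha_k\Delta(\text{row }a)+\alpha_k\Delta(\text{column }a')+\alpha_k^2\Delta(a,a').$$
Since $k\alpha_k=\tilde O(1)$, the bracket in (20) is $\tilde O(\Xi)$. Now $(\ln F)''\le F''/F$. By Taylor's theorem and (13), $\ln F(1)$ exceeds the right side of (19) by at most $Q^{1/4}h+Q^{-1/2}I(\rho)$.

*Step 3: restoring columns.* For (15), add to $\mathcal R$ all good columns other than $a'$. For (16), add the $s$ good heavy columns. Adding column $j$ multiplies the expectation by $1-u_j$, where $u_j$ is the probability that $j$ is empty given the lines required so far. All those lines are good. The balls now have the law $\tilde q$ obtained by tilting $q$ with the factors $1+\alpha_k$ present in $fg$, so $\tilde q=(1+O(\omega))q$.

If $j$ is loose, each required line has mass at least $1/(5Q)$ outside column $j$, by (18). Lemma 5(c) gives $Qu_j=m+\tilde O(\tau)$. The same holds if $j$ is tight and row $i(j)$ is not required.

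Suppose that $j$ is tight and that the row $\ell=i(j)$ is required. Then
$$u_j\ge\mathbb P(j\text{ empty}\mid\mathcal R\setminus\{\ell\})\;\mathbb P(\ell\text{ occupied}\mid j\text{ empty},\ \mathcal R\setminus\{\ell\}).$$
The first factor is $(m+\tilde O(\tau))/Q$, as before. Let $U$ be the part of $\ell$ outside column $j$. By (17),
$$q(U)\ge\tilde\rho(U)/2-h_\ell\ge0.49\,\epsilon_j/Q-h_\ell .$$
Apply Lemma 5(a) to $\tilde q$ conditioned to avoid column $j$. Since $k-2Q\ge0.9LQ$, the second factor is at least $\psi_j-LQh_\ell$.

In every case $Qu_j\ge(m-Q^{-1/6})\psi_j$, apart from an error $\tilde O(Qh_{i(j)})$ for tight columns. Their rows are distinct, so these errors contribute $\tilde O(h)$ to $\sum_ju_j$.

We now subtract $\sum_ju_j$ from the bound on $\ln F(1)$. In (15), including the bad columns in the sum costs $\tilde O(\tau^{-2}h)$. In (16), including the remaining heavy columns adds nonnegative terms. Since $\tau^{-2}=Q^{2/5}$, both inequalities follow. ∎

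### 5.3 The overlap matrix

We now prove (12). In this subsection $o(1)$ refers to $Q\to\infty$.

Let $H_j$ be the entropy of column $j$ of $K$, and put $D_j=L-H_j$. Then $\sum_jD_j=QI(\rho)$. Fano's inequality gives $H_j\le\epsilon_j\ln(eQ/\epsilon_j)$. We claim that every tight column satisfies

$$(1+1/d)H_j+2\epsilon_j\le(L-0.1)\psi_j+\varepsilon_Q/2 . \tag{22}$$

Writing $\epsilon=\epsilon_j$, the left side is at most $1.01\,\epsilon\,[L+3+\ln(1/\epsilon)]$. There are three ranges.

- If $\epsilon\le e^{-0.3L^2}$, this is at most $\varepsilon_Q/2$.
- If $e^{-0.3L^2}\le\epsilon\le0.3/L$, it is at most $0.304L^2\epsilon$, whereas $\psi_j\ge0.31L\epsilon$.
- If $0.3/L\le\epsilon\le1/4$, it is at most $1.01L\epsilon+2$. Here $\psi_j\ge0.09$, and $\psi_j\ge3\epsilon$ by concavity, so $\psi_j\ge0.04+1.5\epsilon$.

This proves (22).

Let $n$ be the number of tight columns, $R$ the set of their rows $i(j)$, and $\Sigma=\sum_{j\text{ tight}}\epsilon_j\le n/4$. Inequality (4) with the function $e^{-\mathbf 1_R}$ gives $D_j\ge0.6\,n/Q-\sum_{i\in R}K_{ij}$. The loose columns place total mass at most $\Sigma$ on $R$. Hence

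$$D_{\rm loose}:=\sum_{j\text{ loose}}D_j\ge0.6\,n(Q-n)/Q-\Sigma . \tag{23}$$

We shall also use $|p_k/\hat p_k-1|\le1/d$, which implies $\sum_kp_k\rho^k\le2\rho$, and the elementary inequality

$$u\ln(u/v)\ge(\sqrt u-\sqrt v)^2+u-v. \tag{24}$$

**Case 1: $n>Q/2$.** Put $\bar h=\sum_x\rho(x)h(q_x,\rho_a)$ and $\bar\psi=Q^{-1}\sum_j\psi_j$. By (24),
$$I(\eta)-I(\mu)=\sum_x\rho(x)D(q_x\|\rho_a)\ge\bar h .$$

Apply (3) to $\gamma$, and use (4) with the function in (15). Its logarithm has mean $T_k$ under $\gamma^k$. The colour $a'$ is uniform under each $\rho^k$. Using (7), (15) and concavity of entropy, we get

$$\Phi(\gamma)-\Phi_*\le\frac{1+1/d}Q\sum_jH_j-(m-o(1))\bar\psi-\Big(\frac c2-2Q^{1/2}\Big)\bar h .$$

The last term is nonpositive. By (23), $\sum_{j\text{ loose}}H_j\le(Q-n)(L-0.3)+\Sigma$. Loose columns have $\psi_j\ge1-Q^{-1/12}$, so
$$(1+1/d)\sum_{j\text{ loose}}H_j\le(L-0.1)\sum_{j\text{ loose}}\psi_j+2\Sigma .$$
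Adding (22) over the tight columns and using Lemma 6 gives

$$\Phi(\gamma)-\Phi_*\le\big(\Phi_*-0.1+o(1)\big)\bar\psi+\frac{\varepsilon_Q}2\le\max(\Phi_*-0.05,\,0)+\frac{\varepsilon_Q}2 .$$

Thus $2\Phi_*-\Phi(\gamma)\ge\varepsilon_Q/2$. Since $D(\eta\|\mu\otimes\mu)\le2L$, (12) follows.

**Case 2: $n\le Q/2$.** Now (23) gives $D_{\rm loose}\ge n/20$, and so
$$QI(\rho)\le nL+D_{\rm loose}\le21L\,D_{\rm loose}.$$

Consider the summands of (16). Since $\Phi_*>0$, we have $m\le L+o(1)$. By (22), a tight column therefore contributes at most $D_j+o(1)$. A loose heavy column contributes $o(1)$, while its $D_j$ is at least $0.01L-1$. Hence

$$\sum_{j\text{ heavy}}\big[m(1-\psi_j)+2Q^{-1/6}\big]\le\sum_jD_j-\frac{D_{\rm loose}}2\le\Big(1-\frac1{42L}\Big)QI(\rho). \tag{25}$$

This time put $\bar h=\sum_x\rho(x)h(q_x,\rho_{aa'})$. By (24) and (14),
$$I(\eta)-2I(\mu)=\sum_{x,y}\rho(x)q_x(y)\ln\frac{q_x(y)}{\rho_{aa'}(y)}\ge\bar h-\theta^2\chi^2 .$$
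By (10) and (13), $c\,\theta^2\chi^2=\tilde O(Q^{-2})I(\rho)$. By convexity, $\sum_kp_kI(\rho^k)\ge(1-1/d)I(\rho)$.

Apply (3) to $\gamma$, and use (4) with the function $f_a(X)f_{a'}(Y)$, whose logarithm has mean $2T_k$. Combining the last estimates with (16) and (25) yields

$$\begin{aligned}2\Phi_*-\Phi(\gamma)&\ge\sum_kp_kI(\rho^k)+\frac c2\big[I(\eta)-2I(\mu)\big]-\sum_{k,x}p_k\rho^k(x)\ln\mathbb E_{q_x}\big[f_a(X)f_{a'}(Y)\big]\\&\ge\frac{I(\rho)}{50L}+\bar h .\end{aligned}$$

By (13) and the first bound in (21), $\|\eta-\mu\otimes\mu\|_2^2$ is at most a constant, depending on $Q$, times $I(\rho)+\bar h$. Since $\mu$ is strictly positive, the same holds for $D(\eta\|\mu\otimes\mu)$. This proves (12), and with it Proposition 8. ∎

### 5.4 Existence of complete colourings

The appendix deduces the following from Proposition 8.

**Proposition 10.** *Under the hypotheses of Proposition 8, $Z\ge\exp[N\Phi_*-o(N)]$ whp.*

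If $c\ge c_Q+Q^{-0.9}$, the neutral law has $\Phi_*\ge Q^{-1.9}>\varepsilon_Q$ by Lemma 6. This completes the proof of Theorem 1.

If $S(Q,d)>\varepsilon_Q$, section 4.3 shows that $\lambda\ge\lambda_0-1$. Proposition 10 then applies to the paramagnetic law. Together with Theorem 2(a) and Markov's inequality, it gives Theorem 2(b).

For Corollary 3, note that merging two colours preserves completeness, and that $c_{Q+1}-c_Q\sim\ln Q$. Theorem 1 therefore rules out $Q+1$ or more colours and guarantees $Q-1$. It guarantees $Q$ colours unless $|d-c_Q|<Q^{-0.9}$. This excludes at most one integer for each $Q$, hence a set of density zero. The remaining assertions are Theorem 2.

## 6. Conclusion

For sufficiently many colours, the transition in the colour diversity problem lies within $Q^{-0.9}$ of (1). It occurs at connectivity close to $Q(\ln Q-\ln\ln Q)$, well above the range $c\le Q$ that is natural for few colours. On regular graphs with large $Q$, the sign of the paramagnetic entropy decides colourability except when $0\le S\le\varepsilon_Q$. Above this window, replica symmetry-breaking cannot change the entropy.

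The constant $Q_0$ produced by our estimates is very large. For $Q=4$ we have established only the incomplete side. Whether the random 4-regular graph has a complete 4-colouring is not settled here.

## Appendix. Short Cycles and the Proof of Proposition 10

In this appendix $Q$ and $c$ are fixed and $N\to\infty$, except in the operator norm estimates of A.2.

We use the following theorem [15, Theorem 1]. Let $Y\ge0$ and integer counts $X_w$ depend on $N$. Suppose that:

1. the $X_w$ converge jointly to independent Poisson variables with means $\beta_w$;
2. under the measure biased by $Y$, they converge jointly to independent Poisson variables with means $\beta_w(1+\delta_w)$, where $\delta_w>-1$;
3. $\mathbb EY^2/(\mathbb EY)^2\to\exp\sum_w\beta_w\delta_w^2<\infty$.

Then $Y/\mathbb EY$ converges in law to an almost surely positive variable.

### A.1 The counted colourings

A *marking* assigns a complete star to each node, and labels its $s$th half-edge by $(X_0,X_s)$. It is *compatible* with a pairing if labels $(a,b)$ are always paired with labels $(b,a)$. Compatible markings correspond bijectively to complete colourings.

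Prescribe the numbers of stars of each kind within $O(1)$ of $Np_k\nu_*^k$, so that the array of label counts is symmetric with even diagonal. To see that this is possible, start from any rounding. Since $k\ge Q$, there are complete stars with any given centre whose last leaf can be changed freely. The array can thus be altered by any bounded integer array with zero row sums. Since its total is even, there is a symmetric array with even diagonal and the same row sums at bounded distance.

Let $Y\le Z$ count the compatible markings with these star counts. Then $\mathbb EY=\exp[N\Phi_*+O(\ln N)]$.

### A.2 Cycle counts

Let $V$ be the space of functions of a label that have mean zero under $\mu$. Let $J$ be the operator reversing labels, and define $B_k$ on $L^2(\mu)$ by
$$\langle\varphi,B_k\varphi'\rangle=\mathbb E_{\nu_*^k}\big[\varphi(X_0,X_1)\varphi'(X_0,X_2)\big].$$
These are self-adjoint Markov operators, so they preserve $V$. On $V\otimes V$ put
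$$\mathcal J=J\otimes J,\qquad\mathcal B=\sum_k\hat p_k(k-1)\,B_k\otimes B_k .$$

We first show that $\mathcal J\mathcal B$ has spectral radius less than 1. Given the centre, apply Lemma 5(b) to the last $k-2$ leaves. It shows that the law of $(X_1,X_2)$ is a product weight times a factor that is $1+O(\omega^2)$ off the diagonal and $1+O(\omega)$ on it. The corresponding Markov operator is thus within $O(\omega^2+\omega/Q)$ of rank one, which bounds its second singular value.

If $\Pi$ denotes conditional expectation given the centre, it follows that $\|B_k-\Pi\|=O(\omega^2+\omega/Q)$. On $V$ we have $\|\Pi J\Pi\|=\theta$. Hence $d\,\|B_kJB_{k'}\|=\tilde O(1/Q)$ on $V$, and $\|(\mathcal J\mathcal B)^2\|<1$.

Let $w=(k_1,\dots,k_l)$ be a word of connectivities, up to rotation and reflection. Let $X_w$ count the cycles of this type, including loops and double edges. The usual factorial moment count for the configuration model gives condition 1, with
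$$\beta_w=\frac1{\operatorname{aut}(w)}\prod_i\hat p_{k_i}(k_i-1),$$
where $\operatorname{aut}(w)$ counts the symmetries of $w$ in the dihedral group of order $2l$.

Under the biased measure, we choose a marking and then a uniform compatible pairing. Two half-edges labelled $(a,b)$ and $(b,a)$ are joined with probability asymptotic to $1/[cN\mu(a,b)]$. These probabilities multiply asymptotically for boundedly many disjoint pairs, and overlapping cycles contribute $O(1/N)$. Summing over the labels around each cycle gives condition 2, with
$$1+\delta_w=\operatorname{tr}_{L^2(\mu)}(JB_{k_1}\cdots JB_{k_l})=1+\operatorname{tr}_V(JB_{k_1}\cdots JB_{k_l}).$$
The left side is positive, since a monochromatic cycle has positive weight. Furthermore,

$$\sum_w\beta_w\delta_w^2=\sum_{l\ge1}\frac{\operatorname{tr}(\mathcal J\mathcal B)^l}{2l}=-\frac12\ln\det(1-\mathcal J\mathcal B). \tag{A1}$$

### A.3 The second moment

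Classify pairs of compatible markings by their joint empirical star law $\gamma$. By Proposition 8 and continuity, the laws outside a fixed small neighbourhood of the independent coupling contribute exponentially little to $\mathbb EY^2/(\mathbb EY)^2$.

Inside that neighbourhood, the admissible count vectors are the points of a coset of a fixed lattice. By Stirling's formula, each contributes $\Theta(N^{-b})\exp(N[\Phi(\gamma)-2\Phi_*])$, with a common exponent $b$. A shift of order $1/N$ makes $\gamma$ an exact coupling and changes $N\Phi$ by $O(1)$. For exact couplings, $2\Phi_*-\Phi$ is comparable to the squared distance from independence, by Proposition 8 and smoothness. The laws at distance more than $RN^{-1/2}$ therefore contribute a fraction that tends to zero as $R\to\infty$, uniformly for large $N$.

To evaluate the central part, let $M$ be the table counting half-edges by their pair of labels. Consider its law in three experiments, each with two independent uniform choices:

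- $P_{\rm s}$: markings with the prescribed star counts;
- $P_{\rm h}$: labellings of half-edges with the prescribed label counts;
- $P_{\rm e}$: such labellings that are compatible with one fixed pairing.

The probability that a uniform pairing is compatible with two labellings depends only on $M$. Bayes' rule then gives

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\sum_M\frac{P_{\rm s}(M)P_{\rm e}(M)}{P_{\rm h}(M)}. \tag{A2}$$

In each experiment, $M$ is a sum of independent bounded lattice vectors, one per node, half-edge or edge, conditioned on the counts of each replica. These counts are within $O(1)$ of their means. Every label has law $\mu$, whatever the connectivity of its node. The $V\otimes V$ component of a summand therefore has mean zero given either replica, and is uncorrelated with the counts.

By the lattice local limit theorem, this component of $M/\sqrt{cN}$ is locally Gaussian. Its covariances under $P_{\rm s}$, $P_{\rm h}$ and $P_{\rm e}$ are $1+\mathcal B$, $1$ and $1+\mathcal J$, respectively. The other components are fixed by the counts.

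It remains to compare the lattices $\mathbb L_{\rm s},\mathbb L_{\rm h},\mathbb L_{\rm e}$ on whose cosets these laws live. Let $\mathbb U$ consist of the integer vectors on labels with sum zero, so that $\mathbb L_{\rm h}=\mathbb U\otimes\mathbb U$. Let $\mathbb U_0$ consist of those with sum zero for each centre colour.

Exchanging two stars that differ in one leaf shows that $\mathbb L_{\rm s}$ contains $\mathbb U_0\otimes\mathbb U+\mathbb U\otimes\mathbb U_0$. Exchanging arbitrary stars then shows that it contains $d\,\mathbb L_{\rm h}$. It therefore has finite index $\iota$ in $\mathbb L_{\rm h}$, and $1+\mathcal B$ is nonsingular.

Exchanging the labels of two edges in one replica shows that $\mathbb L_{\rm e}$ contains $u\otimes u'+Ju\otimes Ju'$ for all $u,u'\in\mathbb U$. If $u$ is the difference of the unit vectors at $(a,b)$ and $(a',b)$, then $Ju\in\mathbb U_0$. Such vectors and $\mathbb U_0$ generate $\mathbb U$. Hence $\mathbb L_{\rm s}+\mathbb L_{\rm e}=\mathbb L_{\rm h}$.

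In (A2), the ratio $P_{\rm s}/P_{\rm h}$ is thus asymptotically $\iota$ times a ratio of Gaussian densities on one coset of $\mathbb L_{\rm s}$, and zero elsewhere. That coset contains a fraction $1/\iota$ of the points of the coset of $\mathbb L_{\rm e}$, so the lattice factors cancel. The tail estimate shows that the resulting Gaussian integral converges. Its value is

$$\det(1+\mathcal B)^{-1/2}\,\det\big[1-(1+\mathcal J)\mathcal B(1+\mathcal B)^{-1}\big]^{-1/2}=\det(1-\mathcal J\mathcal B)^{-1/2}.$$

By (A1), this is condition 3. Hence $Y\ge\mathbb EY/N$ whp, which proves Proposition 10. ∎
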